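\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sec}[1]{\vskip 4mm\noindent{\bf #1}\par\nopagebreak}
\newcommand{\Sub}[2]{\vskip 3mm\noindent{\bf #1} {\it #2}\par\nopagebreak}
\newcommand{\Pf}[1]{\vskip 3mm\noindent{\bf Proof of #1.} }
\newcommand{\fin}{\hfill$\Box$\par}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf\Large AN ENTROPIC CRAM\'ER--WOLD INEQUALITY}
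\centerline{\bf\Large FOR PROJECTION PURSUIT}
\vskip 3mm
\vskip 5mm

{\it Projection pursuit stops when no projection of a density $f$ differs much, in relative entropy, from that of an instrumental density $g$. We determine what this says about $f$ itself. If $g$ is standard Gaussian on $\R^d$, or more log-concave, the mean relative entropy of the $k$-dimensional projections is at least the full relative entropy left after adding Gaussian noise of variance $d/k-1$. There is no hypothesis on $f$, the constant is one, and the noise level is optimal. This strengthens the Shannon--Stam inequality with a Gaussian summand.

For Gaussian $g$ and weaker noise, lines and planes behave differently. Lines control the smoothed relative entropy linearly when the noise exceeds the signal, and fail to do so when it is smaller. Planes control it at every noise level, with a constant whose order we find up to logarithms.}

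\Sec{1. Outline of the article}

By the Cram\'er--Wold theorem, two laws with the same one-dimensional projections are equal. Projection pursuit needs more than this. It measures the projections by relative entropy, and it treats a small value as evidence that little structure remains. We first recall where this inference is made and what is known about it, and then describe our approach.

\Sub{1.1.}{Huber's index and the stopping rule}

Let $K(f,g)=\int\ln(df/dg)\,df$ be the relative entropy, and let $f_a$ be the law of $a^\top X$ when $X$ has law $f$. The synthetic algorithm of Friedman, Stuetzle and Schroeder \cite{FSS} and Huber \cite{Huber} looks for a direction $a$ with a large index $K(f_a,g_a)$, replaces $g$ by $gf_a/g_a$, and repeats. Section 14 of \cite{Huber} deduces qualitative convergence statements from the vanishing of the index, the strongest of them when $f$ has a Gaussian convolution factor.

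Touboul \cite{Touboul} allows $g$ to be elliptical and aims at detecting a factorisation of $f$ into an elliptical part and a residual of low dimension. In his section 4.3, Huber's algorithm is stopped by testing whether the best one-dimensional relative entropy is zero. Data can only show that this quantity is small. The rule therefore calls for a lower bound on the index in terms of a $d$-dimensional relative entropy. We take this question from \cite{Touboul}, but use none of its results.

\Sub{1.2.}{Earlier comparisons}

The known entropy inequalities mostly go in the other direction. Subadditivity \cite{CCE} shows that, relative to the standard Gaussian, a random $k$-dimensional projection carries on average at most a fraction $k/d$ of the relative entropy. Diaconis and Freedman \cite{DF}, and Reeves \cite{Reeves} in entropic form, give conditions under which most projections are almost Gaussian.

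Converse bounds exist for transport distances, with H\"older exponents which deteriorate with the dimension; see Bonnotte \cite{Bon} and, for recent nearly sharp results, Niles-Weed and Shkrob \cite{NWS}. Goldfeld and Greenewald \cite{GG} and Goldfeld et al.\ \cite{GGNR} study entropy and mutual information averaged over projections. Goyal and Shetty \cite{GS} combine Huber's index with Gaussian smoothing, under moment hypotheses, to recover a Gaussian factor.

The closest result in form is Samorodnitsky's inequality \cite{Sam}; see also \cite{PW}. It bounds the entropy of a noisy function on the cube by the mean entropy of its marginals on a random set of coordinates. That set has binomial size, so marginals of all dimensions take part, including the full one. To our knowledge, no linear bound of this kind was available from projections of one fixed dimension.

\Sub{1.3.}{Proposal}

Let $\gamma_t$ be the centred Gaussian law with covariance $t\,\Id$, and let $\gamma=\gamma_1$. The simplest case of our main theorem is that every law $f$ on $\R^d$ satisfies
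\begin{equation}\label{intro}
K(f*\gamma_{d-1},\,\gamma*\gamma_{d-1})\ \le\ \int K(f_a,\gamma_a)\,da ,
\end{equation}
where $da$ is the uniform probability on the unit sphere.

To prove it, we regard projections as the extreme points of a convex set of noisy linear observations. Relative entropy is not convex on this set. We show, however, that it is subharmonic on a family of discs which is rich enough for a maximum principle.

\begin{example}
Let $d=2$ and let $f$ be centred Gaussian with principal standard deviations $\sigma_1,\sigma_2$. The right side of (\ref{intro}) exceeds the left side by
$$\frac12\ln\Big(1+\frac{(1-\sigma_1\sigma_2)^2}{(\sigma_1+\sigma_2)^2}\Big).$$
Equality thus holds whenever the covariance has determinant one.
\end{example}

Section 2 sets out the model and section 3 states the results. Section 4 compares them with classical inequalities. The facts which we quote are in Appendix A, and all proofs are in Appendix B.

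\Sec{2. The model}
\Sub{2.1.}{The projection indices}

Throughout, $d\ge2$ and $f,g$ are probability laws on $\R^d$, identified with their densities when these exist. We put $K(f,g)=\infty$ unless $f\ll g$. For a subspace $V$, let $P_V$ be the orthogonal projector on $V$ and $f_V$ the image of $f$ under $P_V$. For a matrix $M\succeq0$, let $\gamma_M$ be the centred Gaussian law with covariance $M$.

\begin{definition}
The mean index and the maximal index in dimension $k$ are
$$K_k(f,g)=\int K(f_V,g_V)\,dV,\qquad K_k^*(f,g)=\sup_{\dim V=k}K(f_V,g_V),$$
where $dV$ is the rotation invariant probability on the subspaces of dimension $k$.
\end{definition}
Thus $K_0=0$ and $K_d=K$, while $K_1^*$ is Huber's criterion. Any lower bound for $K_k$ also holds for $K_k^*$.

\Sub{2.2.}{Choice of $g$}

Besides $g=\gamma$, we consider three hypotheses.

\noindent $(H1)$: $g(x)e^{\alpha|x|^2/2}$ is log-concave, where $\alpha>0$.

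\noindent $(H2)$: $c_1\gamma_v\le g\le c_2\gamma_w$, where $0<v\le w$ and $c_1,c_2>0$.

\noindent $(H3)$: $\int e^{|x|^2/(2w)}dg\le c_3$, where $w,c_3>0$.

\noindent The last one covers all sub-Gaussian laws, elliptical or not. For a compactly supported law, $w$ can be taken arbitrarily small.

\Sub{2.3.}{Noisy projections}

Assume $(H1)$ with $\alpha=1$. For a symmetric matrix $S$ with $0\prec S\prec\Id$, put
$$\psi(S)=K(f*\gamma_M,\,g*\gamma_M),\qquad M=S^{-1}-\Id .$$
When $S$ tends to $P_V$, the noise vanishes along $V$ and becomes infinite along $V^\perp$. So $\psi$ extends the projection index. The following proposition is the key step; $\psi''[E]$ denotes the second derivative in the direction $E$.

\begin{proposition}\label{sub}
Suppose that $L^{-1}g\le f\le Lg$ for some $L$. Then $\psi$ is of class $C^2$ and, for all orthonormal vectors $a,b$,
\begin{equation}\label{subh}
\psi''[aa^\top-bb^\top]+\psi''[ab^\top+ba^\top]\ge0,\qquad \psi''[aa^\top]\ge0 .
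\end{equation}
\end{proposition}
Both directions in the first inequality have trace zero. This is what allows us to keep the dimension of the projection fixed.

\Sec{3. Results}
\Sub{3.1.}{The sharp inequality}

Our main theorem compares a random projection with additive noise.

\begin{theorem}\label{main}
Assume $(H1)$. For every law $f$ and every $1\le k<d$,
\begin{equation}\label{eqmain}
K(f*\gamma_t,\,g*\gamma_t)\le K_k(f,g),\qquad t=\frac{d-k}{\alpha k}.
\end{equation}
More generally, let $t>0$ and write $d/(1+\alpha t)=k+\lambda$, with $k$ an integer and $0\le\lambda<1$. Then
$$K(f*\gamma_t,\,g*\gamma_t)\le(1-\lambda)K_k(f,g)+\lambda K_{k+1}(f,g).$$
\end{theorem}

\begin{remark}\label{rem}
If $g=\gamma_{1/\alpha}$ and $f$ is its translate by $\mu$, both sides equal $\alpha|\mu|^2/(2+2\alpha t)$. Hence neither the constant one nor the noise level in (\ref{eqmain}) can be lowered. Coordinate subspaces would not suffice either: all proper coordinate marginals of $\gamma(x)(1+\prod_i\sin x_i)$ are standard Gaussian.
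\end{remark}

The next theorem identifies the maximal index. Among all Gaussian channels with $k$ effective degrees of freedom, none is more informative than the best projections.

\begin{theorem}\label{max}
Assume $(H1)$. For every law $f$ and every $1\le k<d$,
$$K_k^*(f,g)=\sup\big\{K(f*\gamma_M,\,g*\gamma_M):\ M\succ0,\ \tr(\Id+\alpha M)^{-1}=k\big\}.$$
\end{theorem}

\Sub{3.2.}{Lines and planes}

We now take $g=\gamma$ and ask how far the noise can be reduced at the price of a constant. Let $\Gamma_k(t)\in(0,\infty]$ be the best constant such that
$$K(f*\gamma_t,\,\gamma*\gamma_t)\le\Gamma_k(t)\,K_k(f,\gamma)\quad\mbox{for every law }f.$$
From here on, $c$ and $C$ denote positive constants depending only on $d$.

\begin{theorem}\label{dich}
1/ $\Gamma_1(t)$ is finite if and only if $t>1$, or $t=1$ and $d=2$. For $t\ge d-1$, it equals $d/(1+t)$.

\noindent 2/ If $2\le k<d$, then $\Gamma_k(t)$ is finite for every $t>0$. For $0<t\le1$,
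$$c\,t^{-(d-k)}\le\Gamma_k(t)\le C\big(t^{-1}\ln(e/t)\big)^{d-k}.$$
\end{theorem}

For smooth densities the noise can then be removed altogether. Let $I(f)=\int|\nabla\ln(f/\gamma)|^2df$ be the relative Fisher information. If $0<I(f)<\infty$, we measure the roughness of $f$ by $J=I(f)/K(f,\gamma)$. The logarithmic Sobolev inequality gives $J\ge2$.

\begin{theorem}\label{fisher}
1/ If $2\le k<d$ and $0<I(f)<\infty$, then
$$K_k(f,\gamma)\ge c\,(J\ln J)^{-(d-k)}K(f,\gamma).$$
2/ For every integer $m\ge3$, there is a smooth positive density $f$ with mean $0$, covariance $\Id$ and $|J-2m|\le1$, such that
$$K_1^*(f,\gamma)\le2^{2-m}K(f,\gamma),\qquad K_k(f,\gamma)\le CJ^{-(d-k)}K(f,\gamma)\quad(2\le k<d).$$
\end{theorem}
On average, then, a plane sees a fraction of the relative entropy which is polynomial in $1/J$, and the exponent $d-2$ is optimal. Even the best line may see an exponentially small fraction.

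\Sub{3.3.}{Other instrumental densities}

The following theorem shows that linear control requires neither symmetry nor log-concavity.

\begin{theorem}\label{gen}
There is a finite $\Gamma$ such that $K(f*\gamma_t,g*\gamma_t)\le\Gamma K_k(f,g)$ for every law $f$ in each of the following cases:

1/ $(H2)$ holds, $k=1$ and $t>4w-3v$;

2/ $(H2)$ holds, $k=2$ and $t>2(w-v)$;

3/ $(H3)$ holds, $k=1$ and $t>4w$.

\noindent The constant depends only on $d$, $t$ and the parameters of the hypothesis.
\end{theorem}

\Sub{3.4.}{A stopping rule for the procedure}

Suppose that the directions found so far span a subspace $W$ of dimension $j\le d-2$. In standardised coordinates, the factorisation with a Gaussian component means that $f$ equals $g=f_W\otimes\gamma_{W^\perp}$. The next corollary bounds the departure from it by the gain from one more direction. Nothing is assumed about the residual $f_W$, and no noise is added to it.

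\begin{corollary}\label{stop}
With $M=(d-j-1)P_{W^\perp}$,
$$K(f*\gamma_M,\,g*\gamma_M)\le\sup_{a\perp W}K(f_{W+\R a},\,g_{W+\R a}).$$
\end{corollary}

We also obtain rates for the two classical algorithms. Assume that each step uses a direction whose index is at least the current mean index, as a maximiser does. In structure removal \cite{Fri}, a step replaces the chosen coordinate by its normal score and leaves the orthogonal coordinates unchanged. For its weak convergence, see \cite{Huber,CG}.

\begin{corollary}\label{algo}
1/ If $K(f,\gamma)<\infty$, the successive laws $f^{(j)}$ produced by structure removal satisfy
$$\sum_{j\ge0}K(f^{(j)}*\gamma_{d-1},\,\gamma*\gamma_{d-1})\le K(f,\gamma).$$
2/ If $g$ has compact support and $K(f,g)<\infty$, the synthetic iterates $g^{(j)}$ satisfy, for every $t>0$,
$$\sum_{j\ge0}K(f*\gamma_t,\,g^{(j)}*\gamma_t)\le\Gamma K(f,g),$$
where $\Gamma$ depends only on $d$, $t$ and the support of $g$.
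\end{corollary}
In both cases, the best of the first $n$ iterates has a smoothed relative entropy of order at most $1/n$.

\Sec{4. Comparison with the classical inequalities}

Let $h$ be the differential entropy, equal to $-\infty$ for a law without a density. Let $Z,Z'$ be standard Gaussian vectors independent of everything else. For $g=\gamma$, theorem \ref{main} takes the following form.

\begin{corollary}\label{epi}
If $\E|X|^2<\infty$, $1\le k<d$ and $\theta=k/d$, then
$$h\big(\sqrt\theta X+\sqrt{1-\theta}\,Z\big)\ge\int h(P_VX)\,dV+(1-\theta)h(Z),$$
where the integral is over the subspaces of dimension $k$.
\end{corollary}
The Shannon--Stam inequality has $\theta h(X)$ in place of the integral. By subadditivity, the integral is at least $\theta h(X)$, and it can be finite when $h(X)=-\infty$. Likewise, since $K_k(f,\gamma)\le(k/d)K(f,\gamma)$, theorem \ref{main} refines at every $t$ the contraction $K(f*\gamma_t,\gamma*\gamma_t)\le K(f,\gamma)/(1+t)$, which is equivalent to the logarithmic Sobolev inequality.

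Finally, we obtain a lower bound for the sliced mutual information of \cite{GG,GGNR}. We write $\mathrm{MI}$ for mutual information.

\begin{corollary}\label{smi}
Let $X,Y$ be arbitrarily dependent vectors of $\R^d$ whose laws satisfy $(H1)$. For $1\le k<d$ and $t=(d-k)/(\alpha k)$,
$$\mathrm{MI}(X+\sqrt tZ\,;\,Y+\sqrt tZ')\le\iint\mathrm{MI}(P_VX\,;\,P_WY)\,dV\,dW,$$
where $V$ and $W$ have dimension $k$.
\end{corollary}

\Sec{Conclusion}

A small projection index does certify that little relative entropy remains, at a resolution which depends on the dimension of the projections. Against a Gaussian, a linear certificate from lines stops at the scale of the data, whereas planes reach every scale. These statements concern the population indices. We have not determined $\Gamma_1(t)$ for $1<t<d-1$, nor whether the logarithms in theorems \ref{dich} and \ref{fisher} are needed.

\Sec{A. Reminders}
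\Sub{A.1.}{Relative entropy and log-concavity}

\begin{property}\label{pK}
$K$ is jointly convex and jointly lower semicontinuous for weak convergence. It satisfies the chain rule and the data processing inequality, and it dominates $\int(\sqrt f-\sqrt g)^2$. If $\phi$ is bounded below or $f$-integrable, then
\begin{equation}\label{var}
\int\phi\,df\le K(f,g)+\int(e^\phi-1)\,dg .
\end{equation}
\end{property}

\begin{property}[theorem 5.1 of \cite{BL}]\label{pBL}
Let $A\succ0$ and let $X$ have a density equal to $e^{-x^\top Ax/2}$ times a log-concave function. For every vector $a$ and $n\ge1$, the moment $\E|a^\top(X-\E X)|^n$ is at most its value under $\gamma_{A^{-1}}$. In particular, $\mathrm{Cov}(X)\preceq A^{-1}$.
\end{property}

\Sub{A.2.}{Gaussian analysis}

The following facts are standard; see \cite{BGL,Janson}. Let $\|\cdot\|$ be the norm of $L^2(\gamma)$. For $0<\rho<1$, let $f^\rho$ be the law of $\rho X+\sqrt{1-\rho^2}Z$ with $X\sim f$, and put $T_\rho\phi(x)=\E\phi(\rho x+\sqrt{1-\rho^2}Z)$. By scaling,
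$$K(f*\gamma_t,\gamma*\gamma_t)=K(f^\rho,\gamma),\qquad\rho^2=1/(1+t).$$
The space $L^2(\gamma)$ is the orthogonal sum of the Hermite spaces $\cH_m$, and $\cH_m$ is isometric to the space of symmetric tensors of order $m$. On it, $T_\rho$ acts as $\rho^m$, and the conditional expectation $\Pi_V$ given $P_Vx$ acts as $P_V^{\otimes m}$. Also $\|\nabla\phi\|^2=m\|\phi\|^2$ on $\cH_m$.

\begin{property}\label{pG}
1/ (Mehler's formula and Cauchy--Schwarz.) If $\phi_m\in\cH_m$ depends only on $P_Vx$ for each $m$, $\dim V=k$ and $0<r<1$, then
$$\Big(\sum_m|\phi_m(x)|\Big)^2\le(1-r^2)^{-k/2}\,e^{\frac r{1+r}|P_Vx|^2}\sum_mr^{-m}\|\phi_m\|^2 .$$
2/ (Nelson.) $T_\rho$ is a contraction from $L^2(\gamma)$ to $L^{1+\rho^{-2}}(\gamma)$.

\noindent 3/ (Gross's inequality applied to the kernel of $T_\rho$.)
$$K(f,\gamma)\le K(f^\rho,\gamma)+\tfrac12(1-\rho^2)I(f).$$
\end{property}

\Sub{A.3.}{The planar Radon transform}

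On the line, let $|\partial|$ be the Fourier multiplier $|\xi|$, that is,
\begin{equation}\label{half}
|\partial|\chi(r)=\frac1\pi\int_0^\infty\frac{2\chi(r)-\chi(r+z)-\chi(r-z)}{z^2}\,dz .
\end{equation}
For a Schwartz function $\phi$ on a plane, let $\cR_b\phi(r)$ be its integral over the line $b^\top y=r$. Fourier inversion and Plancherel's formula in polar coordinates give the following; see \cite{Nat}.

\begin{property}\label{pR}
With $b$ uniform on the unit circle,
$$\phi(y)=\tfrac12\E_b\,(|\partial|\cR_b\phi)(b^\top y),\qquad
\E_b\int(|\partial|\cR_b\phi)^2dr\le2\Big(\int\phi^2dy\int|\nabla\phi|^2dy\Big)^{1/2}.$$
\end{property}

\Sec{B. Proofs}

\Pf{proposition \ref{sub}}
The differentiation below is of the kind used by Bakry and \'Emery (see \cite{BGL}) and by Costa \cite{Costa}. See \cite{PP} for matrix-valued channel parameters and \cite{Wib} for two densities smoothed together. What matters here is the sign obtained by pairing two indefinite directions.

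Put $p=f*\gamma_M$, $q=g*\gamma_M$, $u=\ln(p/q)$, $H=\nabla^2u$ and $Q=-\nabla^2\ln q$. Let $X\sim g$ and $Y=X+M^{1/2}Z$. Property \ref{pBL} applies to the law of $X$ given $Y=y$, with $A=\Id+M^{-1}$. Hence
\begin{equation}\label{Q}
Q=M^{-1}-M^{-1}\mathrm{Cov}(X\mid Y=y)M^{-1}\succeq(\Id+M)^{-1}=S .
\end{equation}
Moreover $p/q=\E[(f/g)(X)\mid Y=y]$ lies in $[L^{-1},L]$. Its derivatives in $y$, and those of $\nabla\ln q$, are polynomials in $M^{-1}$ and the centred conditional moments of $(X,(f/g)(X))$. By property \ref{pBL} they are bounded, locally uniformly in $M$. Since $p$ and $q$ have Gaussian tails, this justifies the differentiations and integrations by parts which follow.

Move $M$ linearly in a symmetric direction $B$, and denote derivatives by dots. With $\Delta_B=\sum B_{ij}\partial_i\partial_j$, we have $\dot p=\frac12\Delta_Bp$ and $\dot q=\frac12\Delta_Bq$. Put $\xi=B\nabla u$ and $N=\xi^\top\nabla u$. Then
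\begin{equation}\label{first}
\dot K=-\frac12\int pN,\qquad 2\dot u=\Delta_Bu+N+2\xi^\top\nabla\ln q .
\end{equation}
As $\nabla N=2H\xi$, direct differentiation gives
\begin{align*}
2\xi^\top\nabla\dot u&=\xi^\top\nabla\Delta_Bu+(\nabla N)^\top B\nabla\ln p-2\xi^\top Q\xi,\\
\tfrac12\Delta_BN&=\tr(BHBH)+\xi^\top\nabla\Delta_Bu .
\end{align*}
The derivative of $\int pN$ is $\int p\,(\frac12\Delta_BN+2\xi^\top\nabla\dot u)$. Using $\int(\nabla N)^\top B\nabla p=-\int p\,\Delta_BN$, we obtain
\begin{equation}\label{second}
\ddot K=\int p\,\big\{\tfrac12\tr(BHBH)+\xi^\top Q\xi\big\}.
\end{equation}

Now move $S$ linearly in a direction $E$. The first two derivatives of $M=S^{-1}-\Id$ are $B=-S^{-1}ES^{-1}$ and $2BSB$. Put $U=S^{-1}HS^{-1}$. By (\ref{first}), (\ref{second}) and then (\ref{Q}),
$$\psi''[E]=\int p\,\big\{\tfrac12\tr(EUEU)+\xi^\top(Q-S)\xi\big\}\ge\frac12\int p\,\tr(EUEU).$$
Write $U_{ab}=a^\top Ub$. For $E=aa^\top$, the trace is $U_{aa}^2$. For the other two directions in (\ref{subh}), the traces are
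$$U_{aa}^2+U_{bb}^2-2U_{ab}^2\qquad\mbox{and}\qquad2U_{aa}U_{bb}+2U_{ab}^2 .$$
Their sum is $(U_{aa}+U_{bb})^2\ge0$.\fin

\Pf{lemma \ref{mp}}
\begin{lemma}\label{mp}
Let $\chi$ be $C^2$ near $\cF=\{S:0\preceq S\preceq\Id\}$ and satisfy (\ref{subh}). If $S\in\cF$ has trace $k+\lambda<d$, with $k$ an integer and $0\le\lambda<1$, then
$$\chi(S)\le(1-\lambda)\max_{\dim V=k}\chi(P_V)+\lambda\max_{\dim V=k+1}\chi(P_V).$$
\end{lemma}
For $\delta>0$, let $S_0$ maximise $\chi(S)+\delta\tr S^2$ among the elements of $\cF$ with trace $k+\lambda$. Suppose that $S_0$ has orthonormal eigenvectors $a,b$ with eigenvalues in $(0,1)$. Small moves of either sign along $aa^\top-bb^\top$ and $ab^\top+ba^\top$ are then admissible. The two second derivatives of the maximised function have a sum of at least $8\delta$, which is impossible.

So at most one eigenvalue lies in $(0,1)$, and $S_0=P_V+\lambda aa^\top$ with $\dim V=k$ and $a$ a unit vector orthogonal to $V$. Convexity along $aa^\top$ gives $\chi(S_0)\le(1-\lambda)\chi(P_V)+\lambda\chi(P_{V+\R a})$. Since $\chi(S)\le\chi(S_0)+\delta d$, we conclude by letting $\delta\to0$.\fin

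\Pf{theorems \ref{main} and \ref{max}}
By scaling, take $\alpha=1$. We first prove the upper bounds on $K(f*\gamma_M,g*\gamma_M)$.

{\it Reduction to $L^{-1}g\le f\le Lg$.} Replacing $(f,g)$ by $(f^\rho,g^\rho)$ preserves $(H1)$, by (\ref{Q}), and increases no projected relative entropy. By lower semicontinuity as $\rho\to1$, we may assume that $f$ and $g$ have positive densities.

Let $f_n$ be $f$ conditioned on $\{f\le ng\}$, an event of probability $\pi_n\to1$. Write $f=\pi_nf_n+(1-\pi_n)f_n'$. The logarithm of a sum is at least the logarithm of either term, so
$$K(f_V,g_V)\ge\pi_nK((f_n)_V,g_V)+\pi_n\ln\pi_n+(1-\pi_n)\ln(1-\pi_n).$$
By convexity, the laws $(1-1/n)f_n+g/n$ therefore have projected relative entropies at most $(1+o(1))K(f_V,g_V)+o(1)$, uniformly in $V$. They converge to $f$, and their ratios to $g$ are bounded above and away from zero. Lower semicontinuity completes the reduction.

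{\it Boundary values.} For $0<\e<1/2$, put $\psi_\e(S)=\psi(\e\Id+(1-2\e)S)$. By proposition \ref{sub}, it satisfies the hypotheses of lemma \ref{mp}. At $S=P_V$, the noise has variance $s=1/\e-1$ along $V^\perp$, and deleting the noise along $V$ can only increase the relative entropy. For laws $\mu,\nu$ on $V^\perp$, convexity gives
$$K(\mu*\gamma_s,\nu*\gamma_s)\le\iint\frac{|x-x'|^2}{2s}\,d\mu(x)\,d\nu(x')\le\frac1s\int|x|^2d(\mu+\nu).$$
Apply this to the conditional laws given $P_Vx$. The chain rule and $f\le Lg$ yield
\begin{equation}\label{bdry}
\psi_\e(P_V)\le K(f_V,g_V)+\frac{2L}s\int|x|^2dg .
\end{equation}

{\it Conclusion.} Apply lemma \ref{mp} to $\psi_\e$ at $S=(\Id+M)^{-1}$, use (\ref{bdry}) and let $\e\to0$. This shows that the supremum in theorem \ref{max} is at most $K_k^*$.

Next, average $\psi_\e(OSO^\top)$ over the orthogonal matrices $O$. The average still satisfies (\ref{subh}). It equals $\int\psi_\e(P_V)\,dV$ at every projector of the corresponding rank, and it agrees with $\psi_\e$ at $S=\Id/(1+t)$. Lemma \ref{mp} at this point, (\ref{bdry}) and $\e\to0$ give theorem \ref{main}.

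Finally, for arbitrary $f$ and $\dim V=k$, choose $M$ with $(\Id+M)^{-1}=(1-\e)P_V+\e(k/d)\Id$. This matrix has trace $k$, and the noise along $V$ tends to zero with $\e$. Projecting on $V$ and using lower semicontinuity, we see that the supremum in theorem \ref{max} is at least $K(f_V,g_V)$.\fin

\Pf{lemma \ref{eig}}
\begin{lemma}\label{eig}
For $k\in\{1,2\}$, the operator $\Lambda_k=\int_{\dim V=k}\Pi_V\,dV$ is bounded below on $\cH_m$ by $(k/2)^m\binom{m+d-1}{m}^{-1}$.
\end{lemma}
For lines, the spectrum is classical \cite{Dav,DJ}; a similar factor $2^{-m}$ underlies the efficiency threshold $1/2$ of homodyne tomography \cite{DLP}. We give a short argument with complex tensors.

Let $z$ be uniform on the unit sphere of $\mathbb C^d$. Its real and imaginary parts span a uniform plane $V$. The projector $P_V^{\otimes m}$ fixes $z^{\otimes m}$, so it dominates the projector on that tensor. By Schur's lemma, the mean of the latter projector is the identity of the symmetric tensors divided by their dimension $\binom{m+d-1}m$. This settles $k=2$.

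A uniform line is a uniform line in a uniform plane $V$. Write its unit vector as $a=(e^{i\theta}z+e^{-i\theta}\bar z)/\sqrt2$, where $z,\bar z$ is now an orthonormal basis of the complexification of $V$. In the associated orthonormal basis of symmetric tensors, $a^{\otimes m}$ has coordinates $2^{-m/2}\binom ml^{1/2}e^{i(2l-m)\theta}$. The mean over $\theta$ of the projector on $a^{\otimes m}$ thus has eigenvalues $2^{-m}\binom ml\ge2^{-m}$ on the range of $\Pi_V$. Hence $\Lambda_1\succeq2^{-m}\Lambda_2$.\fin

\Pf{lemma \ref{rob}}
\begin{lemma}\label{rob}
Let $k\in\{1,2\}$, $2\rho^2/k<r<1$ and $\beta=r/(1+r)<\beta'$. For a unit vector $a$, let $\omega>0$ be the measure of $\{V:\dim V=k,\ \beta'|P_Va|^2\ge\beta\}$. Put
$$D_0=\Big(1-\frac{2\rho^2}{kr}\Big)^{1-d}(1-r^2)^{-k/2},\qquad D=D_0\sup_{\dim V=k}\int e^{\beta'|P_Vx|^2}dg,$$
and suppose that $D$ and $K_k(f,g)$ are finite. If $G\in L^2(\gamma)$, $G>-1$, $u=T_\rho G$ and $0<\eta\le1$, then
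$$\eta\int\ln(1+u)\,df\le\eta\int u\,dg+\frac3\omega\big(K_k(f,g)+\eta^2D\|G\|^2\big).$$
\end{lemma}
Write $G=\sum G_m$ with $G_m\in\cH_m$, and put $u_V=\sum_m\rho^m\Pi_V\Lambda_k^{-1}G_m$. This function depends only on $P_Vx$. We have
$$\int\|\Pi_V\Lambda_k^{-1}G_m\|^2dV=\langle\Lambda_k^{-1}G_m,G_m\rangle .$$
Also $\binom{m+d-1}my^m\le(1-y)^{1-d}$ for $0<y<1$, since a binomial probability is at most one. By lemma \ref{eig} and property \ref{pG}, the series converges absolutely at every $x$, for almost every $V$, and
$$u_V(x)^2\le n(V)e^{\beta|P_Vx|^2},\qquad\mbox{where}\quad\int n(V)\,dV\le D_0\|G\|^2 .$$
The same bound permits termwise integration. Thus $u(x)=\int u_V(x)\,dV$ for every $x$, and $\iint u_V^2\,dg\,dV\le D\|G\|^2$.

Following the truncation device of Catoni \cite{Cat}, put $\ell(y)=\ln(1+y+y^2)$. Then $\ell\ge-\ln2$. Moreover $\ell(y)\ge y-y^2$, because $\ell(y)\ge y$ for $y\le1$ and $\ell(y)>0$ for $y>1$. Let $\Theta(x)=\eta^2D_0\|G\|^2e^{\beta|x|^2}$, so that $\eta^2u^2\le\eta^2\int u_V^2\,dV\le\Theta$. We claim that
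\begin{equation}\label{pw}
\eta\ln(1+u)\le\int\ell(\eta u_V)\,dV+2\ln(1+\Theta).
\end{equation}
If $\Theta\le1$, the left side is at most $\eta u\le\int\ell(\eta u_V)\,dV+\Theta$, and $\Theta\le2\ln(1+\Theta)$. If $\Theta>1$, it is at most $\ln(1+\eta|u|)\le\ln(1+\Theta)$, while $\ell\ge-\ln(1+\Theta)$. This proves (\ref{pw}).

By the definition of $\omega$,
$$\ln(1+\Theta(x))\le\frac1\omega\int\ln\big(1+\eta^2D_0\|G\|^2e^{\beta'|P_Vx|^2}\big)\,dV .$$
Insert this in (\ref{pw}) and integrate against $f$. Both integrands are bounded below and depend only on $P_Vx$, so (\ref{var}) applies to each with the pair $(f_V,g_V)$. This gives the assertion with the constant $1+2/\omega\le3/\omega$.\fin

\Pf{theorem \ref{gen}}
Assume $(H2)$, scale so that $v=1$, and put $\rho^2=1/(1+t)$. The conditions on $t$ allow us to choose $r$ slightly above $2\rho^2/k$, and then $\beta'$, with $r<1$ and $\beta<\beta'<1/(2w)$. So $D$ is finite. We may assume that $K_k(f,g)<\infty$.

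Put $p=f*\gamma_t$, $q=g*\gamma_t$ and $G(y)=\sqrt{p/q}\,(y/\rho)-1$. Then $u=T_\rho G=\sqrt{p/q}*\gamma_t-1$. Jensen's inequality gives $K(p,q)\le2\int\ln(1+u)\,df$, and $\int u\,dg=\int\sqrt{pq}-1\le0$. Since $q\ge c_1\gamma_{1+t}$,
$$c_1\|G\|^2\le\int(\sqrt p-\sqrt q)^2\le\min(2,K(p,q)).$$
Lemma \ref{rob} first shows that $K(p,q)$ is finite. With $\eta=c_1\omega/(12D)\le1$, it then gives
$$\frac\eta2K(p,q)\le\frac3\omega K_k(f,g)+\frac\eta4K(p,q).$$
This proves 1/ and 2/, with $\Gamma=144D/(c_1\omega^2)$.

Under $(H3)$, the density $g*\gamma_\e$ satisfies $(H2)$ with variances $\e/2$ and $w+\e$, and with constants depending only on $d,\e,w,c_3$. This follows from
$$\frac{|x|^2}{w+\e}-\frac{|y|^2}w\le\frac{|x-y|^2}\e\le\frac{2|x|^2+2|y|^2}\e$$
and from Jensen's bound $\int e^{-|y|^2/\e}dg\ge c_3^{-2w/\e}$. For small $\e$, apply 1/ to $(f*\gamma_\e,g*\gamma_\e)$ with noise variance $t-\e$. Data processing on the right side gives 3/.\fin

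\Pf{lemma \ref{tube}}
\begin{lemma}\label{tube}
Let $d=3$ and $\delta=1-\rho^2\le1/2$. If $|\Phi|\le L$, then $u=T_\rho\Phi$ is a mean $\int u_V\,dV$ over planes, where $u_V$ depends only on $P_Vx$ and
$$|u_V(x)|\le CL\delta^{-1/2}(1+|P_Vx|),\qquad\iint u_V^2\,e^{\sqrt\delta|P_Vx|}\,d\gamma\,dV\le C\delta^{-1}\|\Phi\|^2 .$$
\end{lemma}
{\it Estimates for $u$.} Differentiating the Gaussian kernel gives $|\nabla^nu|\le C_nL\delta^{-n/2}$ for every $n$. We also have
\begin{equation}\label{wt}
\int(u^2+\delta|\nabla u|^2)\,e^{2\sqrt\delta|x|}\,d\gamma\le C\|\Phi\|^2 .
\end{equation}
Indeed, put $\sigma=\sqrt\rho$ and $\Psi=T_\sigma\Phi$. Then $u=T_\sigma\Psi$ and $\nabla u=\sigma T_\sigma\nabla\Psi$, and the Hermite expansion gives $\|\Psi\|^2+\delta\|\nabla\Psi\|^2\le C\|\Phi\|^2$. By the inequalities of Nelson and H\"older, it remains to bound $e^{2\sqrt\delta|x|}$ in $L^n(\gamma)$ for $n=(1+\rho)/(1-\rho)\le4/\delta$. This follows from $2\sqrt\delta|x|\le|x|^2/(4n)+4n\delta$.

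{\it The representation.} For a unit vector $a$, write $x=sa+y$ with $y\perp a$. If $a$ is uniform on the sphere, $s$ is uniform on $[-|x|,|x|]$. Since $(se^{s^2})'=(1+2s^2)e^{s^2}$, we get the partition of unity
\begin{equation}\label{pu}
\E_a\big[(1+2s^2)e^{-|y|^2}\big]=1 .
\end{equation}
On the plane $a^\perp$, put $\phi_{a,s}(y)=e^{-|y|^2}u(sa+y)$ and $\zeta_{a,b}(s,\cdot)=\frac12|\partial|\cR_b\phi_{a,s}$. For a uniform orthonormal pair $(a,b)$, property \ref{pR} and (\ref{pu}) give
$$u(x)=\E\big[(1+2s^2)\zeta_{a,b}(s,r)\big],\qquad s=a^\top x,\quad r=b^\top x .$$
Let $\E_V$ be the conditional mean given that $a,b$ span $V$. We define $u_V(x)$ by the same formula with $\E_V$ in place of $\E$.

{\it The pointwise bound.} The function $\chi=\cR_b\phi_{a,s}$ satisfies $|\chi(r)|+\delta|\chi''(r)|\le CLe^{-r^2/2}$. In (\ref{half}), use the bound on $\chi''$ for $z\le\sqrt\delta$ and the bound on $\chi$ for $z>\sqrt\delta$. We obtain
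$$|\zeta_{a,b}(s,r)|\le CL\delta^{-1/2}(1+r^2)^{-1}.$$
As $\E_V(1+r^2)^{-1}=(1+|P_Vx|^2)^{-1/2}$ and $|s|\le|P_Vx|$, the first assertion follows.

{\it The integral bound.} The same identity and the Cauchy--Schwarz inequality give
$$u_V^2\le C\,\E_V\big[(1+2s^2)(1+|s|)(1+r^2)\zeta_{a,b}^2\big].$$
We use $1+|s|\le\delta^{-1/2}e^{\sqrt\delta|s|}$, $|P_Vx|\le|s|+|r|$ and $(1+r^2)e^{|r|-r^2/2}\le C$. The double integral in the statement is then at most
$$C\delta^{-1/2}\,\E_a\int(1+2s^2)e^{2\sqrt\delta|s|-s^2/2}\Big(\E_b\int\zeta_{a,b}^2\,dr\Big)ds .$$
By property \ref{pR}, the last parenthesis is at most
$$\delta^{-1/2}\!\int(\phi_{a,s}^2+\delta|\nabla\phi_{a,s}|^2)\,dy\le C\delta^{-1/2}\!\int(u^2+\delta|\nabla u|^2)(sa+y)\,e^{-3|y|^2/2}dy .$$
Return to the variable $x=sa+y$, bound $|s|$ by $|x|$ in $e^{2\sqrt\delta|s|}$, and average over $a$ by (\ref{pu}). What remains is $C\delta^{-1}$ times the left side of (\ref{wt}).\fin

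\Pf{lemma \ref{step}}
\begin{lemma}\label{step}
Let $\delta=1-\rho^2$. For $3\le n\le d$ and every law $f$,
$$K_n(f^\rho,\gamma)\le C\delta^{-1}\ln(e/\delta)\,K_{n-1}(f,\gamma).$$
\end{lemma}
First let $n=d=3$. By data processing, we may assume that $\delta\le1/2$. Write $K=K(f^\rho,\gamma)$ and $K_2=K_2(f,\gamma)$, and suppose that $K_2<\infty$. Then $K$ is finite by theorem \ref{gen}, and $\int|x|\,df$ is finite by (\ref{var}) applied to $|P_Vx|$. With $F=f^\rho/\gamma$ and $L\ge2$, put
$$\Phi=\max(-1,\min(\ln F,L)),\qquad G=(e^{-L/2}\sqrt F-1)_+ .$$
We have $K=\int\varphi(F)\,d\gamma$ with $\varphi(x)=x\ln x-x+1$. Pointwise,
$$\Phi\le F-1,\qquad\Phi^2\le C\varphi(F),\qquad G+G^2\le e^{-L}\varphi(F).$$
Also $\ln F\le\Phi+2\ln(1+G)$. With $u=T_\rho\Phi$, Jensen's inequality gives
\begin{equation}\label{split}
K\le\int u\,df+2\int\ln(1+T_\rho G)\,df .
\end{equation}

For the second term, use lemma \ref{rob} with $k=2$, $\eta=1$, $r=\rho$ and $\beta'=\beta/2+1/4$. Here $1-2\beta\ge\delta/4$, so $\omega=(1-\beta/\beta')^{1/2}\ge c\sqrt\delta$ and $D\le C\delta^{-4}$. The term is therefore at most $C\delta^{-1/2}K_2+C\delta^{-9/2}e^{-L}K$. We choose $L=C\ln(e/\delta)$ so that the coefficient of $K$ is at most $1/4$.

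For the first term, use lemma \ref{tube} and $\eta=c\delta/L$. If $c$ is small, then $\eta|u_V|\le1+\sqrt\delta|P_Vx|$. Apply (\ref{var}) to $\eta u_V$ and average over $V$. Since $e^y\le1+y+y^2e^{|y|}$ and $\int u\,d\gamma=\int\Phi\,d\gamma\le0$, we get
$$\int u\,df\le K_2/\eta+C\eta\delta^{-1}K\le K_2/\eta+K/4,$$
after decreasing $c$ if necessary. Hence (\ref{split}) gives $K\le BK_2$, with $B=C\delta^{-1}\ln(e/\delta)\ge1$.

Next let $n=d>3$. Fix a subspace $W$ of dimension three, and let $f_y$ be the law of $P_WX$ given $P_{W^\perp}X=y$. Smoothing only along $W$ leaves at least as much relative entropy as smoothing everywhere. The chain rule and the first case give
\begin{align*}
K(f^\rho,\gamma)&\le K(f_{W^\perp},\gamma_{W^\perp})+B\int K_2(f_y,\gamma_W)\,df_{W^\perp}(y)\\
&\le B\int_{V\subset W,\ \dim V=2}K(f_{W^\perp+V},\gamma_{W^\perp+V})\,dV .
\end{align*}
Averaging over $W$ proves this case. For $n<d$, apply it to each $n$-dimensional projection of $f$ and average.\fin

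\Pf{theorems \ref{dich} and \ref{fisher}}
{\it Upper bounds on $\Gamma_k$.} Theorem \ref{gen} with $v=w=1$ shows that $\Gamma_1(t)<\infty$ for $t>1$. Theorem \ref{main} and remark \ref{rem} give $\Gamma_1(t)=d/(1+t)$ for $t\ge d-1$, which includes $d=2$, $t=1$.

For $2\le k<d$, put $j=d-k$ and choose $\rho$ with $\rho^{2j}=1/(1+t)$. If $t\le1$, then $1-\rho^2\ge t/(2j)$. Applying lemma \ref{step} successively for $n=d,\ldots,k+1$ gives the upper bound on $\Gamma_k(t)$. Finiteness for larger $t$ follows by data processing.

For theorem \ref{fisher}, part 1/, take $t=1/(J-1)\le1$. Part 3/ of property \ref{pG} gives $K(f,\gamma)\le2K(f*\gamma_t,\gamma*\gamma_t)$, and we apply the bound on $\Gamma_k(t)$.

{\it Lower bounds on $\Gamma_k$.} For $m\ge3$, the harmonic polynomial $\mathrm{Re}(x_1+ix_2)^m$ belongs to $\cH_m$. Its normalised tensor is $(z^{\otimes m}+\bar z^{\otimes m})/\sqrt2$, where $z=(e_1+ie_2)/\sqrt2$. Multiply it by a smooth compactly supported function of $x_1^2+x_2^2$, equal to one on a large interval, and call the result $\phi$. By rotation in the plane $(x_1,x_2)$, $\phi$ is orthogonal to the polynomials of degree at most two. For small $\e$, $f=(1+\e\phi)\gamma$ is therefore a positive density with mean $0$ and covariance $\Id$.

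Up to $O(\e^3)$, uniformly in $V$, we have
$$K(f_V,\gamma_V)=\tfrac12\e^2\|\Pi_V\phi\|^2,\quad K(f^\rho,\gamma)=\tfrac12\e^2\|T_\rho\phi\|^2,\quad I(f)=\e^2\|\nabla\phi\|^2 .$$
Let $\e\to0$, and then let $\phi$ tend to the polynomial in $W^{1,2}(\gamma)$. With $K=K(f,\gamma)$, we obtain $J\to2m$ and
$$\frac{K(f^\rho,\gamma)}K\to\rho^{2m},\qquad\frac{K_1^*}K\to2^{1-m},\qquad\frac{K_k}K\to\mu_m:=\int|P_Vz|^{2m}dV .$$
The cross term between $z^{\otimes m}$ and $\bar z^{\otimes m}$ has vanished by rotation invariance. Consequently $\Gamma_k(t)\ge(1+t)^{-m}/\mu_m$.

For $k=1$, $\mu_m=2^{-m}\int(a_1^2+a_2^2)^m\,da$. The integral is at most one, and it tends to zero if $d\ge3$. Thus $\Gamma_1(t)=\infty$ for $t<1$, and also for $t=1$ when $d\ge3$.

For $k\ge2$, fix a projector $P$ of rank $j=d-k\le d-2$. Then $|P_Vz|^2$ has the law of $1-Y/2$, where $Y=|Pa|^2+|Pb|^2$ and $(a,b)$ is a uniform orthonormal pair. The event $|Pa|\le s$ has probability at most $Cs^j$. On this event, if $s\le1/2$, the restriction of $P$ to $a^\perp$ has $j$ singular values which are at least $\sqrt3/2$. So $|Pb|\le s$ has conditional probability at most $Cs^j$. Hence $\Pr(Y\le s^2)\le Cs^{2j}$, and
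$$\mu_m\le\E e^{-mY/2}\le Cm^{-j}.$$
Taking $m=\lceil3/t\rceil$ gives $\Gamma_k(t)\ge ct^{-j}$. The limits above also prove theorem \ref{fisher}, part 2/.\fin

\Pf{corollaries \ref{stop} and \ref{algo}}
For corollary \ref{stop}, apply (\ref{intro}) in $W^\perp$ to the conditional law of $P_{W^\perp}X$ given $P_WX$. Integrate against $f_W$, use the chain rule on both sides, and bound the mean over $a$ by the supremum.

For corollary \ref{algo}, the chain rule shows that one step decreases $K(f^{(j)},\gamma)$, respectively $K(f,g^{(j)})$, by the index of the chosen direction. In the first case, we use that the normal score is almost surely one-to-one. The sum of the mean indices is thus at most the initial relative entropy. Part 1/ follows from (\ref{intro}). In part 2/, all the $g^{(j)}$ are carried by the support of $g$. They satisfy $(H3)$ with $w=t/5$ and a common constant $c_3$, so theorem \ref{gen} applies uniformly.\fin

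\Pf{corollaries \ref{epi} and \ref{smi}}
In dimension $n$, the law of a vector $Y$ has relative entropy $-h(Y)+\frac12\E|Y|^2+\frac n2\ln2\pi$ with respect to the standard Gaussian. Insert this in $K(f^{\sqrt\theta},\gamma)\le K_k(f,\gamma)$. The terms in $\E|X|^2$ cancel, which gives corollary \ref{epi}.

For any random vector $U$, apply (\ref{eqmain}) with $g$ the law of $X$ and $f$ its conditional law given $U$. Averaging over $U$ gives
$$\mathrm{MI}(X+\sqrt tZ\,;U)\le\int\mathrm{MI}(P_VX\,;U)\,dV .$$
Use this with $U=Y+\sqrt tZ'$, and then use the same inequality for $Y$ with $U=P_VX$.\fin

\end{document}
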